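\documentclass[runningheads]{llncs}
\usepackage{amsmath,amsfonts}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}

\begin{document}
\title{On Saddle Point Equilibrium in Linear Time for Additive Security Games with Bounded Levels and Resource Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Saddle Point Equilibrium in Linear Time for Additive Security Games}
\institute{}
\maketitle

\begin{abstract}
We study zero-sum additive security games in which a target can be attacked and defended at several levels, a level consumes several kinds of resources, and each target has its own arbitrary payoff matrix. Budgets must be met in every realization. Emadi and Bhattacharya solved in linear time the case of two levels, one kind of resource and one cost per target. They use the fact that marginal probabilities which meet the budget on average can always be implemented, and this already fails with three levels. We prove that linear time is nevertheless attainable whenever the number of levels, the number of resource types and the integer consumption of a level are bounded by constants. For $m$ targets, the exact value and optimal marginals of both players are computed deterministically in $\cO(m)$ arithmetic operations, and an optimal mixed strategy is sampled in $\cO(m)$ further operations. The hidden constant is very large, but independent of the payoffs and budgets. As a consequence, the classical discrete Colonel Blotto game, with no cap on a battlefield, is solved exactly in linear time when there are $\cO(m)$ troops and the battlefield values lie within a constant ratio.

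\keywords{Security Game, Zero-Sum Game, Colonel Blotto Game, Marginal Polytope and Linear-Time Algorithm.}
\end{abstract}

\section{Introduction}
In a \textit{security game}, two opponents spread limited resources over $m$ targets. The number of allocations is exponential in $m$, so the game matrix cannot be written down. When the utility is a sum over the targets, the expected payoff depends only on the marginal distributions at individual targets. Efficient algorithms start from this observation, and their cost depends on how hard it is to describe the marginals that a player can implement.

The best understood model is binary: a target is attacked or not, and protected or not. In~\cite{korzhyk}, Korzhyk, Conitzer and Parr compute a Nash equilibrium of its nonzero-sum version in $\cO(m^2)$ time, and the equilibria are classified in~\cite{clanin}. In~\cite{emadi}, Emadi and Bhattacharya determine the structure of the saddle points of the zero-sum version and compute its value in $\cO(m)$ time. Their first lemma states that every vector of probabilities with the right sum comes from a mixed strategy. For more complicated strategy sets, the reductions to best response in~\cite{xu,wangshroff} give polynomial algorithms through general linear programming.

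A player often has more than two choices at a target. A site may receive zero, one or two guards, together with a sensor or an inspection team, each drawn from a separate budget. The resulting model is the discrete multi-resource Colonel Blotto game with arbitrary battlefield payoffs. Meeting the budget on average is then no longer enough. This is the difference between Blotto and Lotto games~\cite{hart}, and deciding whether given marginals can be implemented is the \textit{joint mixability} problem~\cite{wangwang}. In~\cite{ahmadinejad}, Ahmadinejad et al.\ solve zero-sum Blotto games by the ellipsoid method. In~\cite{behnezhad}, Behnezhad et al.\ give a flow-based linear program (LP) for any fixed number $d$ of resource types, and~\cite{afiouni} applies this approach to battlefields that host subgames. Even with boundedly many levels, the flow network has on the order of $m^{d+1}$ nodes when the budgets are proportional to $m$, and the payoffs appear in the constraint matrix. We know of no earlier strongly polynomial algorithm for this class. Approximate equilibria are studied in~\cite{beaglehole,bichler}, and hardness results for nonzero-sum Blotto games appear in~\cite{pollatos}.

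We show that the linear bound of~\cite{emadi} holds for every zero-sum additive game in which the number of levels, the number of resource types and the integer consumption of a level are bounded by constants. No monotonicity, concavity or genericity is required of the payoffs. We compute the value (Theorem~\ref{thm:value}), find optimal marginals (Theorem~\ref{thm:marginals}) and sample an optimal strategy (Theorem~\ref{thm:sample}), each exactly and in $\cO(m)$ operations. The result also applies to the uncapped winner-take-all Blotto game with $\cO(m)$ troops and values of bounded ratio (Corollary~\ref{cor:blotto}). Our constants are far too large for direct use. The contribution is to determine the complexity in $m$.

The proof rests on two properties of the polytope of implementable marginals. First, every optimum over it is certified by a bounded number of inequalities with bounded integer coefficients. Second, all non-dominated inequalities of this kind that cut off a given budget-feasible point are nearly constant on one small partition of the targets, which can be read off from that point. We can therefore impose all of them at once, and a bounded number of rounds suffices.

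Several ingredients are borrowed. The exchange and proximity arguments follow the integer programming and knapsack literature~\cite{cook,ew,polak}. Coefficient bounds for integer hulls are known in fixed dimension~\cite{cook,er}, whereas our dimension grows with $m$. The second property is analogous to the fact that a point of the cube violates at most one odd-set inequality of the parity polytope~\cite{taghavi}. The count of rounds is Clarkson's argument~\cite{clarkson}. Our relaxations extend the formulation for the sum of the $k$ largest functions~\cite{ogryczak} that motivated~\cite{emadi}, and we solve them by the search technique of Megiddo~\cite{megiddo}, in the manner of Zemel~\cite{zemel}. The sampler is a form of pipage rounding~\cite{ageev}.

Section 2 defines the game, and Section 3 proves the two structural properties. Section 4 computes the value. Section 5 uses the dual computation to recover and sample optimal strategies. Section 6 concludes.

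\section{Problem Formulation: Security Game with Multiple Levels}
Fix integers $c\ge2$ and $d\ge1$, and let $S=\{1,\dots,c\}$ be the set of \textit{levels}. Each player chooses a level at each target $i\in\{1,\dots,m\}$. Level $s$ at target $i$ consumes a resource vector $r_i(s)\in\{0,\dots,c\}^d$ for the attacker, and $r'_i(s)\in\{0,\dots,c\}^d$ for the defender. Given budgets $k_a,k_d\in\mathbb{Z}^d$, the action sets are
\[
\cX=\Big\{x\in S^m:\sum_i r_i(x_i)=k_a\Big\},\qquad
\cY=\Big\{y\in S^m:\sum_i r'_i(y_i)=k_d\Big\},
\]
and we assume that both are nonempty. Target $i$ has an arbitrary real $c\times c$ matrix $\phi_i$, and the defender pays the attacker
\begin{equation}\label{eq:game}
A(x,y)=\sum_{i=1}^m\phi_i(x_i,y_i).
\end{equation}
In the game of~\cite{emadi}, $d=1$, the two levels consume $0$ and $1$, and $\phi_i$ has at most one nonzero entry.

Targets with fewer levels are covered by repeating a level. Budgets that are upper bounds are covered as well: cap them at $cm$, and add $m$ targets with zero payoff whose levels consume all the vectors in $\{0,\dots,c\}^d$. This only increases $c$ to another constant.

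Throughout, \textit{constants and the $\cO$ notation depend only on $c$ and $d$}, unless stated otherwise. Time counts arithmetic operations and comparisons on reals, and the usual operations on integers of $\cO(\log m)$ bits. For sampling we also allow a draw from a given distribution on $\cO(1)$ outcomes.

Let $\Delta$ be the probability simplex on $S$. We identify a level with its point mass, so that $S^m\subseteq\Delta^m$. The marginals of the players' mixed strategies form the polytopes $P=\operatorname{conv}\cX$ and $Q=\operatorname{conv}\cY$. Put $A(\alpha,\beta)=\sum_i\alpha_i^T\phi_i\beta_i$. For nonempty polytopes $P',Q'\subseteq\Delta^m$, let
\[
v(P',Q')=\max_{\alpha\in P'}\min_{\beta\in Q'}A(\alpha,\beta)=\min_{\beta\in Q'}\max_{\alpha\in P'}A(\alpha,\beta).
\]
The value of the game is $v^*=v(P,Q)$. A mixed strategy is optimal exactly when its marginals are optimal in this problem.

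The polytope $P$ is contained in
\[
L=\Big\{\alpha\in\Delta^m:\sum_{i,s}\alpha_i(s)r_i(s)=k_a\Big\}.
\]
In the binary game $P=L$ by \cite[Lemma 1]{emadi}. In general the inclusion is strict. Suppose that three levels consume $0$, $1$ and $2$ units, and that $k_a=m$ is odd. Spending $0$ or $2$ units with equal probability at every target gives a point of $L$. It is not in $P$, because a sum of even numbers is even.

\section{Structural Properties of the Players' Strategies}
We state the results of this section for the attacker. They hold for the defender with the same constants. The \textit{type} of target $i$ is the map $r_i$, so there are at most $(c+1)^{cd}$ types. Types do not involve the payoffs. Put
\[
\ell=(2dc+1)^d,\qquad D=\ell c^2(c+1)^{cd},\qquad B=2\ell^{D},\qquad \eta=\frac1{2c}.
\]
A \textit{move} at $x\in\cX$ is a set $M$ of at most $\ell$ pairs $(i,t)$, with distinct targets $i$ and with $t\ne x_i$, such that $\sum_{(i,t)\in M}(r_i(t)-r_i(x_i))=0$. Changing $x_i$ to $t$ for all $(i,t)\in M$ gives an action $x^M\in\cX$.

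\begin{lemma}\label{lem:moves}
Any $x'\in\cX$ is obtained from any $x\in\cX$ by applying moves at $x$ on disjoint sets of targets.
\end{lemma}
\begin{proof}
The vectors $r_i(x'_i)-r_i(x_i)$, for the targets with $x'_i\neq x_i$, sum to zero. Split them into minimal nonempty zero-sum families. By the Steinitz lemma~\cite{grinberg}, a zero-sum family in $[-c,c]^d$ can be ordered so that all partial sums lie in $[-dc,dc]^d$. In a minimal family, the nonempty partial sums are distinct integer vectors. Hence the family has at most $\ell$ members.
\qed
\end{proof}

A function $w$ on $S^m$ is \textit{additive} if $w(z)=\sum_iw_i(z_i)$. It extends to $\Delta^m$ by $w(\alpha)=\sum_iw_i\cdot\alpha_i$, and an inequality between additive functions that holds on $S^m$ also holds on $\Delta^m$. The \textit{increments} of $w$ at $x$ are $\delta(i,t)=w_i(t)-w_i(x_i)$, and $\delta(M)$ denotes their sum over a move $M$. By Lemma~\ref{lem:moves},
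\begin{equation}\label{eq:local}
x\text{ minimizes }w\text{ on }\cX\iff \delta(M)\ge0\text{ for every move }M\text{ at }x.
\end{equation}

Divide the targets into \textit{groups} according to the pair $(r_i,x_i)$. For a group $G$ and a level $t$, let $\theta(G,t)$ be the $\ell$-th smallest of the numbers $\delta(i,t)$, $i\in G$, or the largest of them if $|G|<\ell$. The \textit{truncation} of $w$ at $x$ is
\[
\bar w(z)=\sum_i\bar\delta(i,z_i),\qquad\text{where }\ \bar\delta(i,t)=\min\{\delta(i,t),\theta(G,t)\}\ \text{ for }i\in G.
\]

\begin{lemma}\label{lem:truncate}
If $x$ minimizes $w$ on $\cX$, then $\bar w(x)=0$, $\bar w\le w-w(x)$ on $S^m$, and $\bar w\ge0$ on $\cX$.
\end{lemma}
\begin{proof}
The first two claims follow from the definition. For the third, take a move $M$. Suppose that it contains a pair $(i,t)$ with $i\in G$ and $\delta(i,t)>\theta(G,t)$. At least $\ell$ targets $j\in G\setminus\{i\}$ satisfy $\delta(j,t)\le\theta(G,t)$, and $M$ uses at most $\ell-1$ of them. Replace $(i,t)$ by $(j,t)$ for an unused $j$. The result is a move, and its sum of $\bar\delta$ is no larger. Repeating this, we reach a move $M'$ on which $\bar\delta=\delta$. Thus $\bar\delta(M)\ge\delta(M')\ge0$, and \eqref{eq:local} applies to $\bar w$.
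\qed
\end{proof}

The \textit{shape} of $w$ at target $i$ is the vector $w_i-\min_sw_i(s)$. It does not depend on how $w$ is written as a sum. Let $\Omega$ be the set of vectors in $\{0,\dots,B\}^S$ whose minimum is $0$. A \textit{cut} is an additive function $\sigma$ whose shapes all lie in $\Omega$ and whose minimum on $\cX$ is $0$. A point $\alpha$ \textit{violates} $\sigma$ if $\sigma(\alpha)<0$. A cut is \textit{minimal} if no other cut is at most $\sigma$ everywhere on $S^m$. A cut is determined by its shapes, so there are finitely many cuts, and each lies above a minimal one.

\begin{lemma}\label{lem:cuts}
For every additive $w$ there are at most $D$ minimal cuts $\sigma^j$ and numbers $\mu_j\ge0$ such that
\[
w-\min_{\cX}w\ \ge\ \sum_j\mu_j\sigma^j\qquad\text{on }\Delta^m.
\]
In particular, a point of $\Delta^m$ lies in $P$ if and only if it violates no minimal cut.
\end{lemma}
\begin{proof}
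Truncate $w$ at a minimizer $x$. Divide the pairs $(i,t)$ with $t\neq x_i$ into cells. For each $(G,t)$, every pair with $i\in G$ and $\delta(i,t)<\theta(G,t)$ is a cell of its own, and the remaining pairs form one cell. This gives at most $\ell$ cells for each $(G,t)$ and at most $D$ cells in all. The function $\bar\delta$ is constant on each cell.

Consider the functions $g$ that are constant on cells and satisfy $g(M)\ge0$ for all moves at $x$. They form a polyhedral cone with one coordinate per cell, and this cone contains $\bar\delta$ by Lemma~\ref{lem:truncate}. Intersect it with an orthant containing $\bar\delta$. The resulting cone is pointed, and is defined by integer rows of Euclidean norm at most $\ell$. By Cramer's rule and Hadamard's inequality, its extreme rays have integer generators with entries of absolute value at most $\ell^D$. By Carath\'eodory's theorem, $\bar\delta$ is a nonnegative combination of at most $D$ of them.

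For such a generator put $g(i,x_i)=0$. By \eqref{eq:local} and the choice of $B$, the function $z\mapsto\sum_ig(i,z_i)$ is a cut. Replace each of these cuts by a minimal cut below it, and use $w-w(x)\ge\bar w$. For the last claim, apply the inequality to a linear function that separates a given point from $P$.
\qed
\end{proof}

\begin{corollary}\label{cor:certificate}
Let $Z\subseteq\Delta^m$ be a polytope that meets $P$, and let $F$ be a minimum of finitely many affine functions. There are at most $D$ minimal cuts such that every $\alpha\in Z$ violating none of them satisfies $F(\alpha)\le\max_{Z\cap P}F$.
\end{corollary}
\begin{proof}
Let $\alpha^*$ maximize $F$ on $Z\cap P$. All the data are polyhedral, so LP duality gives a linear function $w$ that is minimized on $P$ at $\alpha^*$ and satisfies
\[
F(\alpha)\le F(\alpha^*)-\big(w(\alpha)-w(\alpha^*)\big)\qquad\text{for all }\alpha\in Z.
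\]
Apply Lemma~\ref{lem:cuts} to $w$.
\qed
\end{proof}

There are exponentially many cuts, and we do not know which of them form the certificate. The next lemma restricts the minimal cuts that a given point can violate.

\begin{lemma}\label{lem:locality}
There is an integer constant $K$ with the following property. Let $\alpha\in L$ violate a minimal cut $\sigma$. Let $C$ be a set of targets of one type, and suppose that some level $s$ has $\alpha_i(s)\ge\eta$ for all $i\in C$. Then $\sigma$ has the same shape at all but at most $K$ targets of $C$.
\end{lemma}
\begin{proof}
We first find a zero of $\sigma$ in $\cX$ whose level counts are close to those of $\alpha$. For each possible type $r$ and each $\omega\in\Omega$, let $I_{r,\omega}$ be the set of targets of type $r$ at which $\sigma$ has shape $\omega$. For $\gamma\in\Delta^m$ put $N(\gamma)_{r,\omega,t}=\sum_{i\in I_{r,\omega}}\gamma_i(t)$. The vectors $N(x)$ with $x\in\cX$ are exactly the integer solutions of
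\begin{equation}\label{eq:counts}
\sum_tN_{r,\omega,t}=|I_{r,\omega}|\ \text{ for all }r,\omega,\qquad
\sum_{r,\omega,t}N_{r,\omega,t}\,r(t)=k_a,\qquad N\ge0,
\end{equation}
and $N(\alpha)$ is a real solution. Up to an additive constant, $\sigma(\gamma)$ equals $h\cdot N(\gamma)$, where $h_{r,\omega,t}=\omega(t)$. The matrix $H$ of the equations in \eqref{eq:counts} depends only on $c$ and $d$. Let $n$ be its number of columns, and let $\Gamma$ be its largest absolute subdeterminant.

Among the $x\in\cX$ with $\sigma(x)=0$, choose one that minimizes $\|N(\alpha)-N(x)\|_1$. Consider the cone of kernel vectors of $H$ that are sign-compatible with $N(\alpha)-N(x)$ and vanish wherever it vanishes. Decomposing into extreme rays of this cone, we obtain
\[
N(\alpha)-N(x)=\sum_j\mu_jg_j,
\]
with at most $n$ terms, $\mu_j>0$, and nonzero integer vectors $g_j$ with $\|g_j\|_\infty\le\Gamma$.

If $\mu_j\ge1$, then $N(x)+g_j$ lies coordinatewise between $N(x)$ and $N(\alpha)$. It is therefore an integer solution of \eqref{eq:counts} that is strictly closer to $N(\alpha)$. Since $\sigma\geq0$ on $\cX$, the choice of $x$ forces $h\cdot g_j\ge1$. On the other hand, $\sum_j\mu_j\,h\cdot g_j=\sigma(\alpha)<0$. Hence
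\[
\sum_{j:\,\mu_j\ge1}\mu_j\ \le\sum_{j:\,\mu_j<1}|h\cdot g_j|\ \le\ n^2B\Gamma,
\]
and so $\|N(\alpha)-N(x)\|_\infty\le R$, where $R=\Gamma(n+n^2B\Gamma)$.

Next, truncate $\sigma$ at $x$. We have $|\delta(i,t)-\delta(i,t')|\le B$ for all $i,t,t'$. Order statistics are monotone and commute with adding a constant, so $|\theta(G,t)-\theta(G,t')|\le B$. Taking minima preserves this bound. By Lemma~\ref{lem:truncate}, $\bar\sigma$ is therefore a cut below $\sigma$, and minimality gives $\bar\delta=\delta$. Thus $\delta(i,t)\le\theta(G,t)$ throughout each group $G$, and for each $t$ the inequality is strict at fewer than $\ell$ targets. Consequently, at most one shape occurs $c\ell$ or more times in $G$.

Let $r$ be the type of the targets in $C$. Suppose that a shape $\omega$ occurs at least $(R+c\ell)/\eta$ times in $C$. Then $N(\alpha)_{r,\omega,s}\ge R+c\ell$, so $N(x)_{r,\omega,s}\ge c\ell$. This says that $\omega$ occurs at least $c\ell$ times in the group indexed by $(r,s)$. There is at most one such shape, and $K=|\Omega|(R+c\ell)/\eta$ suffices.
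\qed
\end{proof}

\section{Computation of $v^*$}
From now on, a \textit{partition} $\cC$ is a partition of the targets in which each class consists of targets of one type. A cut is \textit{$\cC$-regular} if, in every class, it has the same shape at all but at most $K$ targets. Define
\[
P(\cC)=\{\alpha\in L:\sigma(\alpha)\ge0\text{ for every $\cC$-regular cut }\sigma\}\ \supseteq\ P.
\]
A regular cut remains regular when the partition is refined, so refinement can only shrink $P(\cC)$. For a partition $\cD$ that respects the defender's types, define $Q(\cD)\supseteq Q$ in the same way.

The \textit{mode} of $\alpha_i$ is its most likely level, with ties broken by index. Its probability is at least $1/c>\eta$. Let $\cC\wedge\alpha$ be obtained by splitting each class of $\cC$ according to the mode of $\alpha_i$. This multiplies the number of classes by at most $c$. By Lemma~\ref{lem:locality},
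\begin{equation}\label{eq:regular}
\text{every minimal cut violated by $\alpha\in L$ is $(\cC\wedge\alpha)$-regular.}
\end{equation}

We call a linear system or an LP \textit{bordered} if its variables and constraints are divided into $\cO(m)$ \textit{blocks} and one \textit{border}, each with $\cO(1)$ variables and constraints, such that a constraint of a block involves only variables of that block and of the border. The border constraints and the objective may involve all variables. The dual of a bordered LP is bordered.

\begin{lemma}\label{lem:lp}
In $\cO(m)$ time one can decide whether a bordered LP is feasible and bounded, and if so find optimal primal and dual solutions.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:lp}.
\end{proof}

\begin{lemma}\label{lem:compact}
If $\cC$ has $\cO(1)$ classes, then $P(\cC)$ is the projection of a bordered system, with $\alpha_i$ in block $i$, that can be constructed in $\cO(m)$ time.
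\end{lemma}
\begin{proof}
The \textit{pattern} $\pi$ of a cut records the number $\pi_{C,\omega}$ of targets of class $C$ with shape $\omega$. Regularity depends only on the pattern, and there are $\cO(1)$ regular patterns. The cuts with pattern $\pi$ are the functions $\sum_i\omega_i\cdot\alpha_i-b_\pi$, where $(\omega_i)$ ranges over all assignments of shapes with these multiplicities. Here $b_\pi$ is the minimum of $h\cdot N$ over the integer solutions of \eqref{eq:counts}, which depends only on $\pi$ and $k_a$.

The number $b_\pi$ can be computed in $\cO(1)$ time. Indeed, by the proximity theorem of Cook et al.~\cite{cook}, every optimal real solution is within $n\Gamma$ of an optimal integer solution in the maximum norm. We find an optimal vertex of the LP, which has constant size, and inspect the integer points in this box.

A point $\alpha$ satisfies all cuts with pattern $\pi$ exactly when the cheapest assignment of shapes costs at least $b_\pi$, where giving $\omega$ to $i$ costs $\omega\cdot\alpha_i$. This is a transportation problem. By its integrality and LP duality, the condition holds exactly when there are real numbers $u_i^\pi$ and $z^\pi_{C,\omega}$ with
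\begin{equation}\label{eq:compact}
\begin{aligned}
&u^\pi_i+z^\pi_{C,\omega}\le\omega\cdot\alpha_i\qquad (C\in\cC,\ i\in C,\ \omega\in\Omega),\\
&\sum_iu^\pi_i+\sum_{C,\omega}\pi_{C,\omega}\,z^\pi_{C,\omega}\ge b_\pi.
\end{aligned}
\end{equation}
Impose \eqref{eq:compact} for all regular patterns, together with $\alpha\in L$. Block $i$ contains $\alpha_i$ and the $u_i^\pi$. The border consists of the $z^\pi_{C,\omega}$, the budget equations, and the second line of \eqref{eq:compact} for each $\pi$.
\qed
\end{proof}

Now suppose that $\cC$ and $\cD$ have $\cO(1)$ classes. Dualizing $\min_{\beta\in Q(\cD)}A(\alpha,\beta)$ gives a bordered maximization problem in which $\alpha_i$ enters only the right-hand side of block $i$, and does so linearly. Adjoining the system for $P(\cC)$ gives one bordered LP. Hence the value and a maximin strategy of the relaxed game $(P(\cC),Q(\cD))$ can be found in $\cO(m)$ time. By symmetry, so can a minimax strategy.

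\begin{lemma}\label{lem:rounds}
Let $Z$ and $F$ be as in Corollary~\ref{cor:certificate}, and let $\cC_0$ be the partition by type. For $t\ge0$, let $\alpha^t$ be any maximizer of $F$ on $Z\cap P(\cC_t)$, and put $\cC_{t+1}=\cC_t\wedge\alpha^t$. Then $F(\alpha^t)=\max_{Z\cap P}F$ for all $t\ge D$.
\end{lemma}
\begin{proof}
The numbers $F(\alpha^t)$ are nonincreasing, and are at least $\max_{Z\cap P}F$. Fix the cuts given by Corollary~\ref{cor:certificate}. If $\alpha^t$ violates one of them, then by \eqref{eq:regular} this cut is regular for every later partition, and no later iterate violates it. There are at most $D$ cuts, so one of $\alpha^0,\dots,\alpha^D$ violates none of them. Its value is at most $\max_{Z\cap P}F$.
\qed
\end{proof}

Algorithm~\ref{alg:value} applies this lemma to both players in nested loops.

\begin{algorithm}
\caption{Value of the game by partition refinement}\label{alg:value}
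\begin{algorithmic}[1]
\State \textbf{Input}: $(\phi_i,r_i,r'_i)_{i\le m}$ and $k_a,k_d$
\State \textbf{Output}: $v^*$ and a partition $\cC^*$ with $v(P(\cC^*),Q)=v^*$
\State $\cC\leftarrow$ partition by the attacker's types
\For{$t=0,\dots,D$}
  \State $\cD\leftarrow$ partition by the defender's types
  \For{$j=1,\dots,D$}
    \State $\beta\leftarrow$ a minimax strategy of $(P(\cC),Q(\cD))$
    \State $\cD\leftarrow\cD\wedge\beta$
  \EndFor
  \State $(v,\alpha)\leftarrow$ the value and a maximin strategy of $(P(\cC),Q(\cD))$
  \State $\cC\leftarrow\cC\wedge\alpha$
\EndFor
\State \Return $v$ and $\cC$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:value}
For fixed $c$ and $d$, Algorithm~\ref{alg:value} computes the value $v^*$ of the game \eqref{eq:game} deterministically in $\cO(m)$ time. It also returns a partition $\cC^*$ with $\cO(1)$ classes such that $v(P(\cC^*),Q)=v^*$.
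\end{theorem}
\begin{proof}
Fix an outer iteration. The inner loop is the process of Lemma~\ref{lem:rounds} for the defender, with $Z=\Delta^m$ and objective $\beta\mapsto-\max_{\alpha\in P(\cC)}A(\alpha,\beta)$. It therefore ends with
\[
v(P(\cC),Q(\cD))=v(P(\cC),Q).
\]
The strategy $\alpha$ computed next guarantees this amount against $Q(\cD)$, and hence against its subset $Q$. So $\alpha$ maximizes $F(\alpha)=\min_{\beta\in Q}A(\alpha,\beta)$ on $P(\cC)$, and $v=F(\alpha)$.

The outer loop is thus the process of Lemma~\ref{lem:rounds} for this $F$ and $Z=\Delta^m$. Taking $t=D$ shows that the last $v$ is $v^*$, and taking $t=D+1$ gives the claim about $\cC^*$. Every partition has at most $(c+1)^{cd}c^{D+1}$ classes. The algorithm solves $(D+1)^2$ bordered LPs, each in $\cO(m)$ time.
\qed
\end{proof}

\section{Dual Analysis: Optimal Strategies and Their Implementation}
When there are ties, the last iterate of Algorithm~\ref{alg:value} may have the correct value without lying in $P$. To obtain an implementable optimum, we run the algorithm from the defender's side, and then use an objective that prevents the modes from becoming unlikely between rounds.

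\begin{lemma}\label{lem:feasible}
In Lemma~\ref{lem:rounds}, take $F(\alpha)=-\sum_{i,s}|\alpha_i(s)-\eta|$. Then $\alpha^{D+1}\in Z\cap P$.
\end{lemma}
\begin{proof}
Both $\alpha^D$ and $\alpha^{D+1}$ maximize $F$ on the convex set $Z\cap P(\cC_D)$. No coordinate satisfies $\alpha^D_i(s)>\eta>\alpha_i^{D+1}(s)$, since the midpoint would then have a strictly larger value. Hence the mode of $\alpha_i^D$ has probability at least $\eta$ under $\alpha_i^{D+1}$. Lemma~\ref{lem:locality} therefore applies to $\alpha^{D+1}$ and to every class of $\cC_{D+1}=\cC_D\wedge\alpha^D$. Any minimal cut violated by $\alpha^{D+1}$ would be $\cC_{D+1}$-regular, contrary to $\alpha^{D+1}\in P(\cC_{D+1})$. By Lemma~\ref{lem:cuts}, $\alpha^{D+1}\in P$.
\qed
\end{proof}

\begin{theorem}\label{thm:marginals}
For fixed $c$ and $d$, the marginals $(\alpha^*,\beta^*)\in P\times Q$ of a saddle point of the game \eqref{eq:game} can be computed deterministically in $\cO(m)$ time.
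\end{theorem}
\begin{proof}
With the roles of the players exchanged, Theorem~\ref{thm:value} gives $v^*$ and a partition $\cD^*$ with $\cO(1)$ classes such that $v(P,Q(\cD^*))=v^*$. Let
\[
Z=\{\alpha\in\Delta^m:A(\alpha,\beta)\ge v^*\text{ for all }\beta\in Q(\cD^*)\}.
\]
Then $Z\cap P$ is nonempty, and each of its points is optimal for the attacker because $Q\subseteq Q(\cD^*)$. The dualization described after Lemma~\ref{lem:compact} expresses $Z$ as the projection of a bordered system. The absolute values in Lemma~\ref{lem:feasible} need $c$ further variables per block. Each of the $D+2$ iterates in that lemma is therefore found by a bordered LP, and we take $\alpha^*=\alpha^{D+1}$. The point $\beta^*$ is obtained from $\cC^*$ in the same way.
\qed
\end{proof}

It remains to turn marginals into an action that meets the budget exactly. Call a target \textit{fractional} in $\alpha$ if $\alpha_i$ is not a point mass.

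\begin{lemma}\label{lem:pipage}
Let $\alpha\in P$, and let $J$ be a set of at least $2D$ fractional targets. There is a nonzero vector $e$, supported on the coordinates of $J$, such that $\alpha\pm e\in P$.
\end{lemma}
\begin{proof}
Let $\Phi$ be the smallest face of $P$ containing $\alpha$, and let $x$ be a vertex of $\Phi$. For each $i\in J$, choose $t_i\ne x_i$ with $\alpha_i(t_i)>0$. Some vertex $x'$ of $\Phi$ has $x'_i=t_i$. Decompose the passage from $x$ to $x'$ by Lemma~\ref{lem:moves}, and let $M_i$ be the move that contains $(i,t_i)$. The action $x^{M_i}$ and the action obtained by applying all the other moves have the same midpoint as $x$ and $x'$. Since $\Phi$ is a face, $x^{M_i}\in\Phi$.

The triple $(r_i,x_i,t_i)$ takes at most $D/\ell$ values, so some $2\ell$ targets of $J$ share a triple $(r,s,t)$. They form $\ell(2\ell-1)$ unordered pairs. In at most $2\ell(\ell-1)$ of these pairs, one target is used by the move of the other. Take a remaining pair $\{i,j\}$.

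Replace $(i,t)$ by $(j,t)$ in $M_i$, and $(j,t)$ by $(i,t)$ in $M_j$. We obtain two moves. They lead to actions $x^{M_i}+e'$ and $x^{M_j}-e'$, where $e'\neq0$ is supported on targets $i$ and $j$. The midpoint of these actions lies in $\Phi$, so both do, and $e'$ is parallel to $\Phi$. As $\alpha$ is in the relative interior of $\Phi$, a small positive multiple of $e'$ has the required property.
\qed
\end{proof}

\begin{theorem}\label{thm:sample}
For fixed $c$ and $d$ and any given $\alpha\in P$, a random action in $\cX$ whose marginals are exactly $\alpha$ can be drawn in $\cO(m)$ time. The same holds for the defender.
\end{theorem}
\begin{proof}
We maintain a random point $\gamma\in P$ with expectation $\alpha$, starting from $\gamma=\alpha$. Before stage $j\in\{1,\dots,m\}$, we have $\gamma_i=\alpha_i$ for all $i\ge j$, and fewer than $2D$ targets $i<j$ are fractional in $\gamma$. Let $J$ consist of these fractional targets and $j$, and put
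\[
\Pi=\{\gamma'\in P:\gamma'_i=\gamma_i\text{ for all }i\notin J\}.
\]
Write $\gamma$ as a convex combination of vertices of $\Pi$, and replace it by a vertex drawn with these weights. This preserves the expectation. By Lemma~\ref{lem:pipage}, a vertex of $\Pi$ has fewer than $2D$ fractional targets in $J$, so the invariant is maintained. At stage $m$, all coordinates outside $J$ are point masses. Then $\Pi$ is a face of $P$, and the chosen vertex lies in $\cX$.

The dimension of $\Pi$ is $\cO(1)$. It remains to describe it by $\cO(1)$ constraints in $\cO(1)$ time per stage. Delete the targets $i<j$ outside $J$, whose levels are already fixed, and subtract their consumption from the budget. In the remaining instance, let $\cC$ have a singleton class for each member of $J$, and classify the targets $i>j$ by type and by the mode of $\alpha_i$. Apply Lemmas~\ref{lem:cuts} and~\ref{lem:locality} to this instance. They show that $\Pi$ is described by the simplex constraints, the budget equations and the $\cC$-regular cuts.

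Each of the $\cO(1)$ regular patterns $\pi$ specifies a shape $\omega_i$ for each $i\in J$. Its cuts reduce to the single inequality
\[
\sum_{i\in J}\omega_i\cdot\gamma'_i\ \ge\ b_\pi-a_\pi,
\]
where $a_\pi$ is the cost of the cheapest assignment of shapes to the targets $i>j$. We compute $b_\pi$ as in Lemma~\ref{lem:compact}.

To compute $a_\pi$, consider a class $C$ of targets $i>j$, in which all but at most $K$ receive a shape $\omega$. Its cost is $\omega\cdot\sum_{i\in C}\alpha_i$, plus a correction $(\omega'-\omega)\cdot\alpha_i$ for each target $i$ that receives another shape $\omega'$. For each $\omega'$, it suffices to consider the $K$ targets of $C$ with the smallest correction, or all of $C$ if it is smaller. Indeed, if a target outside this list receives $\omega'$, then some listed target receives $\omega$, and exchanging the two does not increase the cost.

One backward pass over the targets records the class sizes, the class sums and these lists, for every $j$ and all $\omega,\omega'$, in $\cO(m)$ total time. Each $a_\pi$, as well as the budget equations, is then obtained in $\cO(1)$ time.
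\qed
\end{proof}

In the classical Colonel Blotto game, the players distribute $k_a$ and $k_d$ indivisible troops over $m$ battlefields, with no cap on any one of them. Battlefield $i$ has a value $\psi_i$, which goes to the player with more troops there and is shared equally in a tie.

\begin{corollary}\label{cor:blotto}
Fix positive integers $\kappa$ and $\rho$. Consider a classical Colonel Blotto game with $k_a,k_d\le\kappa m$ and $1\le\psi_i\le\rho$ for all $i$. Its exact value can be computed, and an optimal strategy of either player can be sampled, in $\cO(m)$ time. The constant depends only on $\kappa$ and $\rho$.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:blotto}.
\end{proof}

\begin{remark}
The theorems also cover zero-sum Bayesian versions of \eqref{eq:game} with a common prior and a bounded number of private states per player. A player's budget may depend on its own state, and the payoffs on both states. Take as a new level the tuple of levels used in the different states, give each state its own copy of the resources, and average the payoffs over the prior.
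\end{remark}

\begin{remark}
Linear time is optimal, since the value depends on every $\phi_i$. The boundedness assumptions cannot simply be dropped. Against a passive defender, the game contains set packing if $d$ is part of the input, and the knapsack problem if consumptions are written in binary. Both are NP-hard. With $m=1$, it contains every $c\times c$ matrix game, for which no algorithm using $\operatorname{poly}(c)$ arithmetic operations is known to us.
\end{remark}

\section{Conclusion}
Zero-sum additive security games can be solved exactly in linear time whenever the number of levels, the number of resource types and the integer consumptions are bounded. The implementability lemma behind the binary case fails in this setting. In its place, every optimum has a certificate of bounded size, and refining a partition of the targets by their most likely levels reaches the optimal value in a bounded number of rounds.

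Two questions remain open here. Our constants grow like iterated exponentials in $c$ and $d$, and it would be useful to know whether a singly exponential dependence is possible. The structural results of Section 3 do not involve the payoffs, so they may also help with nonzero-sum games with several levels, which our algorithm does not address.

\begin{thebibliography}{99}
\bibitem{afiouni} Afiouni, S., Cerny, J., Ling, C.K., Kroer, C.: Colonel Blotto with battlefield games. arXiv:2511.06518 (2025)
\bibitem{ageev} Ageev, A.A., Sviridenko, M.I.: Pipage rounding: a new method of constructing algorithms with proven performance guarantee. J. Comb. Optim. \textbf{8} (2004)
\bibitem{ahmadinejad} Ahmadinejad, A., Dehghani, S., Hajiaghayi, M., Lucier, B., Mahini, H., Seddighin, S.: From duels to battlefields: computing equilibria of Blotto and other games. arXiv:1603.00119 (2016)
\bibitem{beaglehole} Beaglehole, D., Hopkins, M., Kane, D., Liu, S., Lovett, S.: Sampling equilibria: fast no-regret learning in structured games. In: SODA (2023)
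\bibitem{behnezhad} Behnezhad, S., Dehghani, S., Derakhshan, M., Hajiaghayi, M., Seddighin, S.: Faster and simpler algorithm for optimal strategies of Blotto game. arXiv:1612.04029 (2016)
\bibitem{bichler} Bichler, M., Ghosh, A.: Efficient equilibrium computation in Colonel Blotto games. arXiv:2611.05221 (2026)
\bibitem{clanin} Clanin, J., Bhattacharya, S.: Additive security games: structure and optimization. arXiv:2208.02298 (2022)
\bibitem{clarkson} Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM \textbf{42} (1995)
\bibitem{cook} Cook, W., Gerards, A.M.H., Schrijver, A., Tardos, \'E.: Sensitivity theorems in integer linear programming. Math. Program. \textbf{34} (1986)
\bibitem{er} Eisenbrand, F., Rothvoss, T.: A parameterized linear formulation of the integer hull. arXiv:2501.02347 (2025)
\bibitem{ew} Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. In: SODA (2018)
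\bibitem{emadi} Emadi, H., Bhattacharya, S.: On the characterization of saddle point equilibrium for security games with additive utility. arXiv:2007.14478 (2020)
\bibitem{grinberg} Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Funct. Anal. Appl. \textbf{14} (1980)
\bibitem{hart} Hart, S.: Discrete Colonel Blotto and General Lotto games. Int. J. Game Theory \textbf{36} (2008)
\bibitem{korzhyk} Korzhyk, D., Conitzer, V., Parr, R.: Security games with multiple attacker resources. In: IJCAI (2011)
\bibitem{megiddo} Megiddo, N.: Linear programming in linear time when the dimension is fixed. J. ACM \textbf{31} (1984)
\bibitem{ogryczak} Ogryczak, W., Tamir, A.: Minimizing the sum of the $k$ largest functions in linear time. Inf. Process. Lett. \textbf{85} (2003)
\bibitem{polak} Polak, A., Rohwedder, L., Wegrzycki, K.: Knapsack and subset sum with small items. In: ICALP (2021)
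\bibitem{pollatos} Pollatos, V., Kontogiannis, A.: The complexity of computing Nash equilibria in Colonel Blotto games. arXiv:2610.05956 (2026)
\bibitem{taghavi} Taghavi, M.H., Siegel, P.H.: Adaptive methods for linear programming decoding. IEEE Trans. Inf. Theory \textbf{54} (2008)
\bibitem{wangwang} Wang, B., Wang, R.: Joint mixability. Math. Oper. Res. \textbf{41} (2016)
\bibitem{wangshroff} Wang, S., Shroff, N.: Security game with non-additive utilities and multiple attacker resources. arXiv:1701.08644 (2017)
\bibitem{xu} Xu, H.: The mysteries of security games: equilibrium computation becomes combinatorial algorithm design. arXiv:1603.02377 (2016)
\bibitem{zemel} Zemel, E.: An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems. Inf. Process. Lett. \textbf{18} (1984)
\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:lp}}\label{app:lp}
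We use Megiddo's search theorem~\cite{megiddo} in the following form. Suppose that $N$ hyperplanes are given in a space of fixed dimension, and that an oracle reports the position of an unknown point relative to any queried hyperplane. Then $\cO(1)$ queries and $\cO(N)$ further operations determine its position relative to a fixed positive fraction of the given hyperplanes. By repetition, this fraction can be made any constant below $1$.

\begin{proof}
The notation of this proof is local. After splitting free block variables and adding one block for slack variables and sign constraints of the border, the LP and its dual take the form
\begin{align*}
\text{(P)}\quad&\max\ \sum_if_i^T\xi_i+f_0^Tz\\
&\text{s.t. }\ A_i\xi_i+B_iz\le b_i,\quad \xi_i\ge0,\quad \sum_iC_i\xi_i+Ez=b_0,\\
\text{(D)}\quad&\min\ \sum_ib_i^T\mu_i+b_0^T\lambda\\
&\text{s.t. }\ A_i^T\mu_i+C_i^T\lambda\ge f_i,\quad \mu_i\ge0,\quad \sum_iB_i^T\mu_i+E^T\lambda=f_0.
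\end{align*}
The \textit{width} is $k=\dim z+\dim\lambda$. Up to signs, (D) has the same form and width as (P).

We prove the following by induction on $k$, for all constant block sizes at once. In linear time, we can return a Farkas certificate if (P) is infeasible, a Farkas certificate for (D) if (P) is unbounded, and an optimal pair otherwise. For $k=0$ the blocks are independent, and the claim is immediate.

For $k>0$, it suffices to treat programs that have an optimum. Indeed, minimizing the total violation of the constraints requires only artificial variables in the blocks, and one more block for the border equations. This program has width $k$ and an optimum. If its value is positive, its dual solution is a Farkas certificate. We apply it to both (P) and (D).

Assume, then, that (P) has an optimum. Let $\mathcal G$ be the nonempty polyhedron of those $(z,\lambda)$ that extend to optimal pairs.

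\medskip\noindent\textit{The oracle.}
Given a nonconstant affine function of $z$, we show how to either solve (P), or find a strict sign that the function has throughout $\mathcal G$. After a change of coordinates, the function is $z_1$. Let (P$_0$) be the program with $z_1=0$ substituted. It has width $k-1$.

If (P$_0$) is infeasible, its certificate yields an inequality $az_1\le-1$ that is valid for (P). This determines the strict sign of $z_1$.

Otherwise (P$_0$) has an optimal pair, with value $V_0$. For a dual optimum of (P$_0$), let $\nu$ be the first coordinate of $f_0-\sum_iB_i^T\mu_i-E^T\lambda$. The usual weak duality calculation shows that every feasible point of (P) has objective value at most $V_0+\nu z_1$.

The dual optima of (P$_0$) are the dual feasible points that are complementary to the primal optimum just found. The complementarity conditions lie within the blocks, so these points form a system of width $k-1$. Minimize and maximize $\nu$ over this system, obtaining a ray from the certificate in an unbounded case. If $0$ lies in the range of $\nu$, interpolation gives a dual optimum with $\nu=0$, and we have an optimal pair for (P).

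If not, $\nu$ has a constant nonzero sign. The optimal value of (P) then exceeds $V_0$, since otherwise a dual optimum of (P) would be a dual optimum of (P$_0$) with $\nu=0$. Hence $\nu z_1>0$ throughout $\mathcal G$.

By induction, the oracle takes linear time. Applied to (D), it also answers queries about $\lambda$.

\medskip\noindent\textit{Eliminating blocks.}
For given $(z,\lambda)$, block $i$ has the local program
\[
V_i(z,\lambda)=\max\{(f_i-C_i^T\lambda)^T\xi:A_i\xi\le b_i-B_iz,\ \xi\ge0\}.
\]
A pair is optimal for (P) and (D) exactly when each $(\xi_i,\mu_i)$ is an optimal pair of its local program and both systems of border equations hold.

Primal feasibility of a local basis is decided by the signs of $\cO(1)$ affine functions of $z$. Dual feasibility is decided by the signs of $\cO(1)$ affine functions of $\lambda$. Apply Megiddo's theorem to the nonconstant ones among these functions, over all blocks and bases, separately in $z$ and in $\lambda$. Unless the oracle solves (P), after $\cO(1)$ queries we know all the signs for at least half of the blocks.

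The answers are strict inequalities, so they define an open set $\mathcal U\supseteq\mathcal G$. Each point of $\mathcal U$ is consistent with all the answers, and hence the inferred signs hold throughout $\mathcal U$. The local programs have optima on $\mathcal G$. For each of the resolved blocks, we can therefore identify a basis that is optimal throughout $\mathcal U$. Its primal and dual solutions $\hat\xi_i(z)$ and $\hat\mu_i(\lambda)$ are affine functions.

Substitute $\xi_i=\hat\xi_i(z)$ in these blocks and delete their constraints. This changes only $f_0$, $b_0$, $E$ and a constant in the objective. The optimality conditions of the reduced LP are the original ones, with $(\hat\xi_i(z),\hat\mu_i(\lambda))$ inserted in the border equations and the local conditions of the deleted blocks omitted. Let $\mathcal G'$ be the analogue of $\mathcal G$ for the reduced LP. The omitted conditions hold on $\mathcal U$, so $\mathcal G'\cap\mathcal U\subseteq\mathcal G$.

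Conversely, for a deleted block, $V_i$ is a polynomial on $\mathcal U$. For any local optimal pair, $-C_i\xi_i$ is a subgradient of $V_i$ in $\lambda$, and $-B_i^T\mu_i$ is a supergradient in $z$. On $\mathcal U$ these must equal the gradients. Replacing the pair by the basic one therefore preserves the border equations, and $\mathcal G\subseteq\mathcal G'$.

Thus $\mathcal G=\mathcal G'\cap\mathcal U$ is nonempty, closed and relatively open in the convex set $\mathcal G'$. It follows that $\mathcal G'=\mathcal G$, so every optimal pair of the reduced LP extends through the chosen bases to an optimal pair of the original LP.

Each round takes time linear in the current number of blocks, and removes at least half of them. It leaves the width and the surviving blocks unchanged. When no block remains, the LP has constant size. The total time is $\cO(m)$.
\qed
\end{proof}

\section{Proof of Corollary~\ref{cor:blotto}}\label{app:blotto}
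\begin{proof}
Additional troops never hurt. We may therefore treat the budgets as upper bounds, and place unused troops arbitrarily at the end. By symmetry, assume that $k_d\le k_a$. Put
\[
W=\sum_i\psi_i\ge m,\qquad T=8\rho\kappa,\qquad N=16\rho+1,\qquad h=NT.
\]
If $m<N$, the game has constant size. Otherwise, cap both players at $h$ troops per battlefield. Theorems~\ref{thm:value}--\ref{thm:sample} apply to the capped game. We show that each of its saddle points $(p,q)$ is a saddle point of the uncapped game.

The defender's expected share under $(p,q)$ is at most $W/2$, because the attacker could also play $q$. Let $y$ be any uncapped pure best response to $p$. Truncating $y$ at $h$ changes at most $\kappa m/h$ battlefields. Hence $y$ earns at most $W/2+\rho\kappa m/h\le3W/4$, and it concedes at least $m/4$ in expectation.

Let $g_i\in[0,\rho]$ be the expected gain from adding $T$ troops to $y_i$. After this addition, Markov's inequality bounds the amount conceded at battlefield $i$ by $\rho\Pr_p[x_i\ge T]\le\rho\,\mathbb{E}_p[x_i]/T$. Therefore
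\[
\sum_ig_i\ \ge\ \frac m4-\frac{\rho\kappa m}{T}\ =\ \frac m8,
\]
and the $N$ largest gains sum to at least $N/8>2\rho$.

Suppose that $y_j\ge h$ for some $j$. Remove $h$ troops from battlefield $j$, and add $T$ troops to each of those $N$ battlefields other than $j$. This respects the budget, loses at most $\rho$, and gains more than $\rho$, which contradicts the choice of $y$.

Every uncapped best response to $p$ thus uses at most $h-1$ troops on each battlefield. It follows that removing the cap does not help the defender against $p$. The support of $q$ then consists of uncapped best responses, so $q$ also uses at most $h-1$ troops on each battlefield. Against $q$, the attacker wins any battlefield with $h$ troops, and gains nothing by exceeding the cap. Hence $(p,q)$ is a saddle point of the uncapped game.
\qed
\end{proof}
\end{document}
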